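# The WSAM Generalization Bound Revisited: A Proof by Packing

Claude

*Autonomous unpublished manuscript*

## Abstract

Yue et al. bound the population error of a classifier by its Weighted Sharpness-Aware Minimization (WSAM) loss plus two complexity terms. Their proof imports a VC inequality and a PAC-Bayes bound for SAM, and it assumes that Gaussian weight noise does not lower the population error. We give a short, self-contained proof whose only outside probabilistic estimate is Hoeffding's inequality. One volume comparison and one union bound replace the entire PAC-Bayes argument. The bound is recovered with its original constants, and the Gaussian assumption is not needed.

## 1 Introduction

A common explanation for the success of large models is that weights in a flat region of the training loss generalize well. Sharpness-Aware Minimization (SAM) [4] makes this an objective by minimizing the largest training loss within distance $\rho$ of the weights. Yue et al. [13] introduced WSAM, in which a parameter $\gamma\in[0,1)$ sets the importance of flatness:

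$$
L_S^{SAM}(w):=\max_{\|u\|\le\rho}L_S(w+u),\qquad
L_S^{WSAM}(w):=L_S(w)+\frac{\gamma}{1-\gamma}\Big(L_S^{SAM}(w)-L_S(w)\Big).
\tag{1}
$$

Their main theorem, the one announced in their abstract, is a generalization bound for this loss [13, Theorem 5.5]. Their convergence results are independent of it and are not treated here. The published proof is brief because it takes a linear combination of two cited theorems, which contain the work.

In this paper we prove the bound from the beginning, using one observation. The SAM loss at $w$ dominates the training loss at every point near $w$. It is therefore enough to find one nearby point that was fixed before sampling and also has a large population loss. A net of a superlevel set of the population loss supplies such points. This has three benefits.

- **The proof needs less machinery.** It uses no PAC-Bayes theorem, KL divergence, family of priors, chi-square tail or bounded-differences inequality.
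- **An assumption disappears.** The bound holds at every $w$, however the population loss responds to noise.
- **The bound improves for $\gamma\ge1/2$.** In that range the VC term can be deleted, and the remaining term does not grow with $\gamma$.

## 2 Related Work

The first theorem cited in [13] is the VC inequality of [11, Section 28.1]. It is derived there from Sauer's lemma, symmetrization, Massart's lemma and McDiarmid's inequality. The second is the SAM bound of Foret et al. [4, Theorem 2]. Its proof applies the PAC-Bayes theorem to Gaussian measures, takes a union bound over a grid of prior variances, and truncates the posterior with a chi-square tail bound. It then returns to the unperturbed classifier by assumption. That last step uses noise of standard deviation at most $\rho/\sqrt n$, whereas [13] states the assumption for standard deviation $\rho$. Our proof needs neither version. Fisher SAM [7] also follows the PAC-Bayes route.

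The closest work in method is that of Norton and Royset [9], who study the SAM objective under the name *diametrical risk*. They obtain an $m^{-1/2}$ rate on compact parameter sets without a Lipschitz condition. As we recall their argument, it covers the parameter set by small cells and applies concentration at a point of largest population loss in each cell. The idea of comparing with such a representative should be credited to them. Cha et al. [2] also cover the parameter space, but keep a VC term for each cell.

What we add is a form of the covering argument that gives the explicit bound of [13] on all of $\mathbb R^n$ for the 0-1 loss. Taking nets inside superlevel sets removes any need for continuity or compactness. Counting half-balls, a small variant of the standard volume argument, gives the required dependence on $\|w\|$.

The other ingredients are known. Grouping hypotheses by population error appears in shell decompositions [8], and weighted union bounds appear in Occam-type arguments [1]. Section 4.2 is the classical symmetrization of [12] combined with the usual exponential-moment bound for a finite maximum [3]. We claim no novelty for it.

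## 3 Preliminary

### 3.1 Notation

Let $\mathcal H=\{h_w:w\in\mathbb R^n\}$ be a class of functions from $\mathcal X$ to $\{0,1\}$. For $z=(x,y)$, write $\ell(w,z)=\mathbf I(h_w(x)\ne y)$. The sample $S=(z_1,\dots,z_m)$ is drawn i.i.d. from an arbitrary distribution $\mathcal D$ on $\mathcal X\times\{0,1\}$, and

$$
L_S(w)=\frac1m\sum_{i=1}^m\ell(w,z_i),\qquad L_{\mathcal D}(w)=\mathbb E_{z\sim\mathcal D}\,\ell(w,z).
$$

Both $L_S$ and $L_S^{SAM}$ take values in $\{0,1/m,\dots,1\}$. Throughout, $\rho>0$ and $\delta\in(0,1)$ are fixed, norms are Euclidean and logarithms are natural. A set is *separated* if any two of its points are more than $\rho$ apart.

As usual in VC theory, the suprema in Section 4.2 are taken to be measurable. For $d=0$, we read $(a/d)^d$ as $1$ and $d\log(a/d)$ as $0$.

### 3.2 Two Classical Facts

Hoeffding's inequality [5] states that, for a fixed $v\in\mathbb R^n$ and $t>0$,

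$$
\Pr\big[L_S(v)\le L_{\mathcal D}(v)-t\big]\le e^{-2mt^2}.
\tag{2}
$$

Sauer's lemma [10] states that a class of VC dimension $d$ realizes at most $(eN/d)^d$ label patterns on any $N\ge d$ points. For completeness we recall the standard proof, usually attributed to Pajor.

Every nonempty $F\subseteq\{0,1\}^N$ shatters at least $|F|$ sets of coordinates, by induction on $|F|$. A singleton shatters the empty set. Otherwise, split $F$ into two nonempty parts according to some coordinate $i$. A set shattered by either part omits $i$ and is shattered by $F$. If both parts shatter $T$, then $F$ also shatters $T\cup\{i\}$, which gives the inductive step. When shattered sets have size at most $d$, we obtain

$$
|F|\le\sum_{i\le d}\binom Ni\le (N/d)^d(1+d/N)^N\le(eN/d)^d.
$$

## 4 Theoretical Analysis

### 4.1 Generalization of SAM

We begin with the result that replaces the PAC-Bayes bound. It makes no use of the VC dimension.

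**Theorem 4.1** (SAM loss). *With probability at least $1-\delta/2$, every $w\in\mathbb R^n$ satisfies*

$$
L_{\mathcal D}(w)\le L_S^{SAM}(w)+r(w),
\tag{3}
$$

*where*

$$
r(w)=\sqrt{\frac{K(w)+\log(8em^2/\delta)}{2m}},\qquad
K(w)=\frac n2\log\Big(1+\frac{4\|w\|^2}{\rho^2}\Big).
$$

*Proof.* **Step 1: a separated set has at most $2e^k$ points $v$ with $K(v)\le k$.** Attach to each such point the half-ball facing the origin,

$$
\{v+u:\ \|u\|\le\rho/2,\ \langle u,v\rangle\le0\},
$$

which is a full ball if $v=0$. These sets are disjoint, and their points satisfy

$$
\|v+u\|^2\le\|v\|^2+\rho^2/4\le(\rho/2)^2e^{2k/n}.
$$

They therefore lie in a ball of radius $(\rho/2)e^{k/n}$, whose volume is that of $2e^k$ half-balls.

**Step 2: choose the nets.** For $j=0,\dots,m-1$, let $V_j$ be a separated subset of largest cardinality of

$$
A_j=\{w:\ L_{\mathcal D}(w)>j/m+r(w)\}.
$$

On $A_j$ we have $r<1$ and hence $K<2m$, so by Step 1 such a subset exists and is finite. By maximality, every point of $A_j$ is within distance $\rho$ of a point of $V_j$. None of these sets depends on $S$.

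**Step 3: take a union bound.** Suppose that (3) fails at $w$. Then $L_S^{SAM}(w)=j/m$ for some $j<m$, and $w\in A_j$. A point $v\in V_j$ with $\|v-w\|\le\rho$ satisfies

$$
L_S(v)\le L_S^{SAM}(w)=j/m<L_{\mathcal D}(v)-r(v).
$$

By (2), the probability that some net point has $L_S(v)<L_{\mathcal D}(v)-r(v)$ is at most

$$
\sum_{j=0}^{m-1}\sum_{v\in V_j}e^{-2mr(v)^2}
=\frac{\delta}{8em^2}\sum_{j=0}^{m-1}\sum_{v\in V_j}e^{-K(v)}
\le\frac{\delta}{8em^2}\cdot m\sum_{k=1}^{2m}2e^k\,e^{-(k-1)}
=\frac\delta2,
$$

where the inequality groups the points by $k-1\le K(v)<k$ and applies Step 1. ∎

The half-balls matter for the constants. Whole balls would give the familiar exponent $n\log(1+2\|w\|/\rho)$, which is linear in $\|w\|$ near the origin. The term $C_2$ in Theorem 4.3 is quadratic there, as is $K$.

### 4.2 Generalization of the Vanilla Loss

At $\gamma=0$ the WSAM bound is a VC inequality, so one must be proved. We need only one side of it.

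**Theorem 4.2** (Vanilla loss). *Suppose $\mathrm{VCdim}(\mathcal H)=d\le m$. With probability at least $1-\delta/4$, every $w\in\mathbb R^n$ satisfies*

$$
L_{\mathcal D}(w)\le L_S(w)+\sqrt{C_1/m},
\tag{4}
$$

*where $C_1=8d\log(em/d)+2\log(4/\delta)$.*

*Proof.* Put $t=\sqrt{C_1/m}$ and $Z=m\sup_w\big(L_{\mathcal D}(w)-L_S(w)\big)$. Draw an independent copy $(z_1',\dots,z_m')$ of $S$ and independent uniform signs $s_1,\dots,s_m$. With $a_i(w)=\ell(w,z_i')-\ell(w,z_i)\in\{-1,0,1\}$, we have

$$
\mathbb E\,e^{tZ}
\le\mathbb E\sup_w e^{t\sum_i a_i(w)}
=\mathbb E\sup_w e^{t\sum_i s_ia_i(w)}
\le\Big(\frac{2em}{d}\Big)^d(\cosh t)^m.
$$

The first step is Jensen's inequality. The second holds because exchanging $z_i$ and $z_i'$ preserves the joint law. For the third, fix both samples. By Sauer's lemma there are at most $(2em/d)^d$ distinct vectors $(a_i(w))_i$. Bound the supremum by the sum over these vectors and average over the signs.

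Markov's inequality, $\cosh t\le e^{t^2/2}$ and $em/d>2$ now give

$$
\Pr[Z>mt]\le\Big(\frac{2em}{d}\Big)^de^{-C_1/2}
=\Big(\frac{2em}{d}\Big)^d\Big(\frac{em}{d}\Big)^{-4d}\frac\delta4\le\frac\delta4.\qquad∎
$$

### 4.3 Generalization of WSAM

The next statement is Theorem 5.5 of [13], without its hypothesis $L_{\mathcal D}(w)\le\mathbb E_{\epsilon\sim N(0,\rho^2\mathbb I)}[L_{\mathcal D}(w+\epsilon)]$.

**Theorem 4.3** (WSAM loss). *Suppose $\mathrm{VCdim}(\mathcal H)=d$ and $m\ge\max\{2,d\}$. With probability at least $1-\delta$, for all $w\in\mathbb R^n$ and all $\gamma\in[0,1)$,*

$$
L_{\mathcal D}(w)\le L_S^{WSAM}(w)+\frac{2|1-2\gamma|}{1-\gamma}\sqrt{\frac{C_1}{m}}+\frac{\gamma}{1-\gamma}\sqrt{\frac{C_2+C_3}{m-1}},
\tag{5}
$$

*where*

$$
\begin{aligned}
C_1&=8d\log(em/d)+2\log(4/\delta),\\
C_2&=n\log\bigg(1+\frac{\|w\|^2}{\rho^2}\Big(1+\sqrt{\frac{\log m}{n}}\Big)^2\bigg),\\
C_3&=4\log(m/\delta)+8\log(6m+3n).
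\end{aligned}
$$

*Proof.* With probability at least $1-\delta$, both (3) and (4) hold for all $w$. Let $\theta=\min\{1,\gamma/(1-\gamma)\}$. Averaging (3) and (4) with weights $\theta$ and $1-\theta$, and using $L_S^{SAM}\ge L_S$, gives

$$
\begin{aligned}
L_{\mathcal D}(w)&\le L_S(w)+\theta\big(L_S^{SAM}(w)-L_S(w)\big)+(1-\theta)\sqrt{C_1/m}+\theta\,r(w)\\
&\le L_S^{WSAM}(w)+\frac{|1-2\gamma|}{1-\gamma}\sqrt{C_1/m}+\frac{\gamma}{1-\gamma}\,r(w).
\end{aligned}
$$

Since $1+4x\le(1+x)^4$ for $x\ge0$, we have $K(w)\le2C_2$. Since $8em^2\le(6m)^2$, we have $\log(8em^2/\delta)\le C_3$. Hence $r(w)^2\le(C_2+C_3)/(m-1)$, and (5) follows. ∎

The best values of $\gamma$ reported in [13] are well above $1/2$. In that range Theorem 4.1 alone gives a stronger conclusion.

**Corollary 4.4.** *Let $\mathcal H$ have any VC dimension, finite or infinite. With probability at least $1-\delta/2$, for all $w\in\mathbb R^n$ and all $\gamma\in[1/2,1)$,*

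$$
L_{\mathcal D}(w)\le L_S^{WSAM}(w)+r(w).
$$

*Proof.* For these $\gamma$, Eq. (1) gives $L_S^{WSAM}\ge L_S^{SAM}$. Apply (3). ∎

**On the sample size.** The condition $m\ge\max\{2,d\}$ is implicit in [13], which divides by $m-1$ and cites an inequality based on the estimate $(em/d)^d$. Our proof also gives (5) when $2\le m<d$ and $C_1\ge m/4$: replace (4) by the then trivial inequality $L_{\mathcal D}\le L_S+2\sqrt{C_1/m}$.

Some restriction is necessary. The constant $C_1$ is negative for large $d$, and (5) can fail even when it is positive. Take $n=d=\lfloor em\rfloor$, $\mathcal X=\{1,\dots,d\}$ and $h_w(i)=\mathbf I(w_i>0)$, with uniform instances and all labels $0$. Set $w_i=0$ on the sampled points and $w_i=M$ elsewhere. For large $M$ this $w$ satisfies the Gaussian hypothesis, with $L_S(w)=0$ and $L_{\mathcal D}(w)\ge1/2$. However, $C_1\le8+2\log(4/\delta)$, so at $\gamma=0$ the right side of (5) tends to $0$ as $m\to\infty$.

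## 5 Conclusion

We have proved the WSAM generalization bound with its stated constants by elementary counting. The sharpness term comes from packing half-balls and applying Hoeffding's inequality at finitely many points. The VC term comes from one symmetrization and is needed only for $\gamma<1/2$. Because the weights are never randomized, no assumption about Gaussian perturbations is required.

Like the original, the bound concerns the exact maximum in (1). It does not cover the one-step approximation used in training, a limitation of such bounds discussed in [6].

## References

[1] A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth. Occam's razor. *Information Processing Letters* 24, 1987.

[2] J. Cha, S. Chun, K. Lee, H.-C. Cho, S. Park, Y. Lee and S. Park. SWAD: Domain generalization by seeking flat minima. *NeurIPS*, 2021. arXiv:2102.08604.

[3] L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

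[4] P. Foret, A. Kleiner, H. Mobahi and B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. *ICLR*, 2021. arXiv:2010.01412.

[5] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 1963.

[6] C. Tan, J. Zhang, J. Liu, Y. Wang and Y. Hao. Stabilizing sharpness-aware minimization through a simple renormalization strategy. *Journal of Machine Learning Research* 26, 2025. arXiv:2401.07250.

[7] M. Kim, D. Li, S. X. Hu and T. Hospedales. Fisher SAM: Information geometry and sharpness aware minimisation. *ICML*, 2022. arXiv:2206.04920.

[8] J. Langford and D. McAllester. Computable shell decomposition bounds. *Journal of Machine Learning Research* 5:529–547, 2004.

[9] M. Norton and J. O. Royset. Diametrical risk minimization: Theory and computations. *Machine Learning* 112, 2023 (preprint 2019).

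[10] N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A* 13, 1972.

[11] S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning: From Theory to Algorithms*. Cambridge University Press, 2014.

[12] V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications* 16, 1971.

[13] Y. Yue, J. Jiang, Z. Ye, N. Gao, Y. Liu and K. Zhang. Sharpness-aware minimization revisited: Weighted sharpness as a regularization term. *KDD*, 2023. arXiv:2305.15817.
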